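# The Bias of Discounted Proximal ADMM Is Unavoidable: Matching Bounds for Every Dual Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jia, Xu, Guan and Spanos obtain a convergent proximal ADMM for nonconvex problems with local convex constraints by discounting the dual variables. The price is a constraint residual that does not vanish. This paper asks whether a better dual update could remove that bias, and shows that in the worst case none can. We keep the primal update, with proximal weight $\beta$, and allow the multiplier to be any randomized function of the whole history. For smoothness $L$, diameter $D$ and Slater constant $\kappa$, the least residual that can be guaranteed at an approximate stationary point, in any number of iterations independent of the dimension, is
$$\Theta\big(D\min\{L/\beta,\ \kappa L^2/\beta^2\}\big).$$
The discounted update attains this order. Below it, every dual update needs a number of iterations almost linear in the dimension, even if the iterates are post-processed. The proof builds a ratchet in which repairing one group of constraints drives another group out of feasibility. For linear memories of past residuals we also give an explicit limit, which only geometric discounting can attain.

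## 1 Introduction

In many networked systems, a coordinator influences the agents only through prices on the resources they share. The alternating direction method of multipliers (ADMM) is a standard way to compute such prices. We consider the problem
$$
\min_{x=(x_i)_{i=1}^N}\ F(x)=g(x)+\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i,\tag{P}
$$
where $f_i$ and $g$ are smooth and possibly nonconvex, and the sets $X_i$ are compact and convex.

Motivated by building control, Yang et al. [1] solve (P) by parallel proximal steps and the discounted dual update
$$\lambda^{k+1}=(1-\tau)\lambda^k+\rho(Ax^{k+1}-b).$$
Its fixed points have residual $\tau\lambda/\rho$. This bias cannot simply be tuned away, because their convergence condition requires a larger proximal weight as $\tau/\rho$ decreases. Since the bias enters through the dual update, it is natural to ask:

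> If the agents keep their primal update, can some other dual update do better?

Candidates include vanishing discounts, momentum, restarts, quasi-Newton steps, and rules that learn how the agents respond. The related literature falls into the first four types of Table 1.

**Table 1. Related results for constrained nonconvex optimization**

| Type | Primal update | Dual update | Result | Papers |
|---|---|---|---|---|
| 1 | Fixed parameters | Classical | Exact stationarity under extra structure | [2, 3] |
| 2 | Proximal | Discounted | Approximate stationarity | [1, 4, 5] |
| 3 | Auxiliary proximal center | Prescribed | Complexity bounds | [6, 7] |
| 4 | First-order oracle | First-order oracle | Lower bounds polynomial in $1/\epsilon$ | [8, 9, 10] |
| 5 | That of [1] | Arbitrary, randomized | Accuracy floor of sharp order | This paper |

Type 1 avoids discounting by assuming more, such as a smooth last block [2] or a subtransversality condition [3]. Lin et al. [3] also show that the classical update can fail under a Hölder version of their condition. Type 2 goes back at least to Hajinezhad and Hong [4]. Kong and Monteiro [5] prove an $O(\epsilon^{-3})$ bound for such a method, with a penalty that grows with the accuracy. Type 3 modifies the primal update. In particular, Li et al. [7] prove tight rates for a family of updates with constant coefficients, and reach $O(\epsilon^{-5/2})$ on composite problems by combining dual extrapolation with a moving primal center. Type 4 shows that high accuracy is expensive, but still attainable in a number of steps independent of the dimension.

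The negative results above thus either concern prescribed dual updates or give finite iteration counts. To our knowledge, none limits the accuracy that an arbitrary dual update can reach. Our contributions are as follows.

- We prove that no dual update has a dimension-free guarantee below a constant multiple of
$$\epsilon_\star:=D\min\{L/\beta,\ \kappa L^2/\beta^2\}.\tag{1}$$
This holds from a feasible start, on sets of fixed diameter, and under Slater's condition.
- We show, by a quantitative form of the argument in [1], that discounting reaches $O(\epsilon_\star)$. It is therefore optimal among all dual updates, up to an absolute constant.
- For linear time-invariant updates, we give an explicit bound and identify geometric discounting as its only possible equality case.

Section 2 describes the algorithms. Section 3 proves the matching bounds. Section 4 treats a scalar example, and Section 5 concludes.

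## 2 Proximal ADMM with a General Dual Update

### 2.1 Notations

We write $X=\prod_iX_i\subset\mathbb R^n$, $f=\sum_if_i$, $A=(A_1,\dots,A_N)\in\mathbb R^{m\times n}$ and $r^k=Ax^k-b$. Norms are Euclidean or spectral, and $\|x\|_Q^2=x^\top Qx$. The normal cone and the projection are $N_X$ and $\Pi_X$. We put $\Delta x^k=x^k-x^{k-1}$ and $t_+=\max\{t,0\}$. In Section 3 and the appendices, $O(\cdot)$ and $\asymp$ hide absolute constants only.

### 2.2 Algorithm

A *dual rule* knows $A$, $b$, all parameters and the horizon $K$. At iteration $k$ it has seen $x^l$, $F(x^l)$ and $\nabla F(x^l)$ for $l\le k$. It chooses $\lambda^k$ as any measurable function of this history and a random seed. We place no limit on its computation or on the size of $\lambda^k$.

**Algorithm 1.** Given $x^0$, repeat for $k=0,\dots,K-1$:

1. *Dual update.* The rule chooses $\lambda^k\in\mathbb R^m$.
2. *Primal update.* Every agent computes
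$$
x_i^{k+1}=\arg\min_{x_i\in X_i}\Big\{\langle\nabla_ig(x^k)+A_i^\top\lambda^k,x_i\rangle+f_i(x_i)+\frac\rho2\|r^k+A_i(x_i-x_i^k)\|^2+\frac\beta2\|x_i-x_i^k\|^2\Big\}.\tag{2}
$$

Finally, the rule returns a point $x^{\rm out}$, again any function of the history and the seed.

Update (2) is the primal update of [1] with identity proximal matrices. The *discounted rule* is
$$
\nu^0=0,\quad \nu^{k+1}=(1-\tau)\nu^k+\bar\rho r^{k+1},\quad \lambda^k=\nu^k+(\bar\rho-\rho)r^k,\qquad \bar\rho=\frac\beta2,\quad\tau=\frac{4L}\beta.\tag{3}
$$
For $\rho=\beta/2$, this is exactly the algorithm of [1].

## 3 Convergence Analysis

### 3.1 Main assumptions

Let $\mathcal P(L,D,\kappa)$ be the class of instances, of any dimension, that satisfy the following.

- **(A1)** On $X$, the gradients $\nabla f$ and $\nabla g$ are Lipschitz with constants $L_f+L_g\le L$, and $\|\nabla F\|\le LD$.
- **(A2)** $\operatorname{diam}X\le D$, $\|A\|\le1$, $x^0\in X$ and $Ax^0=b$.
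- **(A3)** The set $AX$ contains the ball of radius $D/\kappa$ around $b$.

Assumption (A3) is a quantitative Slater condition. We take $\kappa\in[5,\infty]$, where $\kappa=\infty$ means that no such condition is imposed.

We assume $\beta\ge8L$ and $0\le\rho\le\beta$. The latter is the range in which the requirement $\rho\operatorname{diag}(A_i^\top A_i)+\beta I\succeq\rho A^\top A$ of [1] holds on the whole class. Remark 1 covers larger $\rho$.

### 3.2 Main results

We need one proposition for the upper bound and three for the lower bound. The first adapts Propositions 1 and 2 of [1]. Put
$$Q=\rho\operatorname{diag}(A_i^\top A_i)+\beta I-\bar\rho A^\top A,\qquad P_k=\|\Delta x^k\|_Q^2,\qquad E_k=\|\Delta\nu^k\|^2/\bar\rho,$$
and note that $\frac\beta2I\preceq Q\preceq(\rho+\beta)I$.

**Proposition 1.** *On $\mathcal P(L,D,\kappa)$, rule (3) satisfies $\sum_{k=1}^K(P_k+E_k)\le9LD^2$. Moreover, with $\mu=\bar\rho(1+\tau)/\tau$ and $\hat\nu^k=\mu r^k-\Delta\nu^k/\tau$,*
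$$0\in\nabla f(x^k)+\nabla g(x^{k-1})+A^\top\hat\nu^k+Q\Delta x^k+N_X(x^k).\tag{4}$$

**Proof.** See Appendix A.

We now construct the hard instance. A scalar clock $s$ runs through a sequence of cells. In each cell, the objective pulls a new chain of $d$ variables away from feasibility. The coordinator discovers the constraints of that chain one per iteration. The clock can be at rest at a feasible point only in one part of each cell, called its *gate*. It crosses the gate before the coordinator can pull the chain back, and it cannot return.

Chains that delay information, and random rotations that hide them, are standard in lower bounds [8, 9, 11, 12]. The new ingredient is the ratchet, which lets arbitrarily many chains be used while the range of the objective stays bounded.

**The potential.** Fix $K\ge1$ and a small step $\eta>0$. Put $M=4K$, $d=\lceil3\cdot10^4/\eta\rceil$ and
$$\mathcal I=\{(j,i):0\le j<K,\ 1\le i\le d\}.$$
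Fix two smooth functions with bounded second derivatives:

- $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\sigma'\le2$.
- $\operatorname{sat}$ is the identity on $[-22,22]$, with $|\operatorname{sat}|\le23$ and $|\operatorname{sat}'|\le1$.

Write $\sigma_l(s)=\sigma(s-l)$. For $s\in[0,M]$, $y\in\mathbb R$ and $u\in\mathbb R^{\mathcal I}$, define
$$
\begin{aligned}
U&=-s+4\sum_j\sigma_{4j+2}, & Y&=4-2\sum_j(\sigma_{4j+2}-\sigma_{4j+3}),\\
V_j&=20\sigma_{4j}+2\sigma_{4j+2}-22\sigma_{4j+3},\quad & p_j(u)&=\frac1d\sum_i\operatorname{sat}(\sqrt d\,u_{ji}),
\end{aligned}
$$
$$W(s,y,u)=U(s)+\tfrac12Y(s)^2-Y(s)\operatorname{sat}(y)-\sum_jV_j(s)p_j(u).$$
The variable $y$ protects the construction against very large multipliers. Such a multiplier can shrink a hidden chain through the projection, but it then shrinks $y$ by the same factor.

At most one $V_j$ is active at each $s$. Also, $\|\nabla p_j\|\le1$ and $\nabla^2p_j$ is diagonal and bounded. Hence $W$, $\nabla W$ and $\nabla^2W$ are $O(1)$, and $\|\nabla_uW\|\le22$.

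The clock speed is $a=-\partial_sW$. For $y\in[0,4]$,
$$a=-U'+Y'(y-Y)+\sum_jV_j'p_j.\tag{5}$$
The gates are the intervals $(4j+2,4j+3)$. Outside them $U'=-1$, and at every integer $a=1$.

To keep the diameter bounded, we wind the clock along the curve
$$\gamma(s)=c_M\big(e^{\mathrm i ls/M}\big)_{l=1}^M\in\mathbb C^M=\mathbb R^{2M},\qquad c_M=\Big(\sum_l(l/M)^2\Big)^{-1/2}.$$
It satisfies $1\le\|\gamma\|\le\sqrt3$, $\|\gamma'\|=1$ and $\|\gamma''\|\le1$. The function
$$\varphi(h):=\langle\gamma(s+h)-\gamma(s),\gamma'(s)\rangle=c_M^2\sum_l\frac lM\sin\frac{lh}M$$
does not depend on $s$, and $\frac12\le\varphi'\le1$ on $[-1,1]$. Let $\varphi^{-1}$ be its inverse on that interval.

**Proposition 2.** *There is an absolute $\eta_0\in(0,1)$ such that the following holds for $\eta\le\eta_0$. The map $T(s,y,u)=s+\varphi^{-1}(\eta a)$ is well defined and nondecreasing in $s$, and $|T-s|\le\frac12$. There is a function $\widetilde W(z,y,u)$, defined everywhere and with $O(1)$-Lipschitz gradient, such that at every point $(\gamma(s),y,u)$ with $s\in[0,M]$,*
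$$\nabla_z\widetilde W=\frac{\gamma(s)-\gamma(T)}\eta,\qquad\nabla_{y,u}\widetilde W=\nabla_{y,u}W.\tag{6}$$
*At these points $|a|\le\|\nabla_z\widetilde W\|=O(1)$.*

**Proof.** See Appendix B.

**The constraint set.** The full variable is $w=(z,y,u,v,t,\zeta)$, with $v\in\mathbb R^m$ and $t,\zeta\in\mathbb R$. We write $\xi=(y,u,v)$. The coupling constraint will be $v=0$. The variable $t$ provides Slater's condition, and $\zeta$ hides the solution from post-processing.

For a small absolute constant $c_0$, put
$$\hat\kappa=\min\{\kappa/5,d\},\quad H=\frac{200d}{\hat\kappa},\quad\delta=\frac{c_0}{d\sqrt{Kd}},\quad m=Kd+\Big\lceil\frac{8H^2}{\delta^2}\log(400K^2d)\Big\rceil.$$
Let $(o_{ji})_{\mathcal I}$ be a uniformly random orthonormal family in $\mathbb R^m$, and let $(e_{ji})$ be the standard basis of $\mathbb R^{\mathcal I}$. In $\xi$-space, the vectors
$$\ell_{j1}=\tfrac1{\sqrt2}(0,e_{j1},o_{j1}),\qquad\ell_{ji}=\tfrac12(0,\ e_{ji}-e_{j,i-1},\ o_{ji}+o_{j,i-1})\quad(i\ge2)$$
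are orthonormal. For $\mathcal J\subseteq\mathcal I$, define the convex function and the compact convex set
$$\psi_{\mathcal J}(\xi)=\Big(\sum_{(j,i)\in\mathcal J}\big(|\langle\ell_{ji},\xi\rangle|-\delta\big)_+^2\Big)^{1/2},$$
$$\Omega_{\mathcal J}=\{w:\ \|z\|\le2,\ |\zeta|\le1,\ \|\xi\|\le H,\ \hat\kappa\,\psi_{\mathcal J}(\xi)\le t\le H\}.$$
Put $\psi=\psi_{\mathcal I}$ and $\Omega=\Omega_{\mathcal I}$.

**The objective.** We will show that the iterates stay in
$$\mathcal R=\{(\gamma(s),y,u):\ s\in[0,M],\ y\in[0,4],\text{ and }a\ge\tfrac12\text{ if }s\text{ is in a gate}\}.$$
Let $\chi(z,y,u)\in[0,1]$ equal $0$ on $\mathcal R$ and $1$ at distance at least $c_0$ from $\mathcal R$. Appendix B shows that its gradient can be taken bounded and Lipschitz, with constants depending only on $c_0$. With $\theta$ uniform on $[-1,1]$ and independent of $(o_{ji})$, set
$$G_0=\widetilde W+\tfrac12y^2+\tfrac12\|u\|^2+Ht,\qquad G=G_0+\tfrac12(\zeta-\theta\chi)^2.$$
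Neither function depends on $v$. Their values and gradients agree when $(z,y,u)\in\mathcal R$ and $\zeta=0$.

Call $w\in\Omega$ *$c$-critical* for $G$ if $\|v\|\le c/d$ and
$$\langle\nabla G(w),w'-w\rangle\ge-c\|w'-w\|\quad\text{for all }w'\in\Omega\text{ with }v'=v.$$

**Proposition 3.** *There are absolute constants $c_0>0$ and $c_1\in(0,1/200]$ such that, for all $\eta\le\eta_0$, every $c_1$-critical point of $G$ has $(z,y,u)\notin\mathcal R$ and $|\zeta-\theta|\le c_1$.*

**Proof.** We first show that no $c_0$-critical point of $G_0$ has $(z,y,u)$ at distance less than $c_0$ from $\mathcal R$. Suppose that $w$ is such a point.

Put $u_{j0}=0$. By the definition of $\ell_{ji}$, the vector of differences $(u_{ji}-u_{j,i-1})$ has norm at most $2(\psi+\delta\sqrt{Kd}+\|v\|)$. Partial summation along a chain has operator norm at most $d$. Hence
$$\|u\|\le2d\psi+4c_0.\tag{7}$$

Replace $u$ by $0$ and $t$ by $t'=\hat\kappa\|v\|$. The resulting point lies in $\Omega$. For small $c_0$, Proposition 2 gives $\|\nabla_u\widetilde W\|+c_0\le23$ at $w$. Criticality therefore yields
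$$(H-c_0)t\le23\|u\|+(H+c_0)t',$$
and so
$$200d\psi\le Ht\le46\|u\|+3Ht'\le46\|u\|+600c_0.$$
Together with (7), this gives $\|u\|\le20c_0$.

It follows that $\|\xi\|<H$. Also $\|z\|<2$. Thus $z$ and $y$ can be varied freely, and $\|\nabla_zG_0\|$ and $|\partial_yG_0|$ are at most $c_0$. At a point $(\gamma(s),\bar y,\bar u)\in\mathcal R$ within distance $c_0$, Proposition 2 then shows that $|a|$, $|\bar y-Y(s)|$ and $\|\bar u\|$ are all $O(c_0)$. But $a\ge\frac12$ in a gate, and (5) gives $a=1+O(c_0)$ elsewhere. This is a contradiction for small $c_0$.

Now fix $c_0$ and let $w$ be $c_1$-critical for $G$. Replacing $\zeta$ by $\theta\chi$ shows that $|\zeta-\theta\chi|\le c_1$. Hence $\|\nabla G(w)-\nabla G_0(w)\|=O(c_1)$. For small $c_1$, the point $w$ is $c_0$-critical for $G_0$. The first part gives $\chi=1$, and both claims follow. ∎

**Proposition 4.** *Let $\eta\le\eta_0$, $w^0=(\gamma(0),0,\dots,0)$ and*
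$$w^{k+1}=\Pi_\Omega\big(w^k-\eta\nabla G(w^k)-\pi^k\big).\tag{8}$$
*Here $\pi^k$ has only a $v$-component, and is any measurable function of an independent seed and of $w^l,G(w^l),\nabla G(w^l)$ for $l\le k$. Then there is a sequence $\bar w^0,\dots,\bar w^K$, determined by the seed and $(o_{ji})$, such that:*

1. *every $\bar w^k$ has $(z,y,u)\in\mathcal R$ and $\zeta=0$;*
2. *with probability at least $199/200$, $w^k=\bar w^k$ for all $k\le K$.*

**Proof.** See Appendix C.

We use the stationarity measure of [1], with its two terms kept separate.

**Definition 1 (Approximate stationary solution).** A point $x\in X$ is *$(\epsilon_1,\epsilon_2)$-stationary* if, for some $\lambda\in\mathbb R^m$,
$$\operatorname{dist}\big(0,\nabla F(x)+A^\top\lambda+N_X(x)\big)\le\epsilon_1\quad\text{and}\quad\|Ax-b\|\le\epsilon_2.$$

The multiplier in this definition need not be one that the rule has found.

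**Theorem 1.** *Let $\epsilon_\star$ be given by (1).*

*(a) Let $0<\epsilon\le LD$ and $K\ge16(\rho+\beta)LD^2/\epsilon^2$. On every instance in $\mathcal P(L,D,\kappa)$, the iterate of rule (3) that minimizes $P_k+E_k$ over $1\le k\le K$ is $(\epsilon,\ 16\epsilon_\star+3\epsilon/\beta)$-stationary.*

*(b) There are absolute constants $c,C>0$ with the following property. For every $K\ge1$ there is a distribution on $\mathcal P(L,D,\kappa)$, with fixed $A,b,x^0$ and dimension*
$$n\le C(\beta/L)^5K\log(K\beta/L),$$
*such that for every dual rule, with probability at least $0.99$, none of $x^0,\dots,x^K,x^{\rm out}$ is $(c\beta\epsilon_\star,\ c\epsilon_\star)$-stationary.*

**Proof.** (a) The chosen index has $P_k+E_k\le9LD^2/K$. By (4), the vector
$$e=\nabla g(x^k)-\nabla g(x^{k-1})-Q\Delta x^k$$
belongs to $\nabla F(x^k)+A^\top\hat\nu^k+N_X(x^k)$. Moreover,
$$\|e\|\le\big(L\sqrt{2/\beta}+\sqrt{\rho+\beta}\big)\sqrt{P_k}\le\tfrac43\sqrt{(\rho+\beta)P_k}\le\epsilon.$$

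Put $\bar r=\hat\nu^k/\mu$. Then $\|r^k-\bar r\|\le\sqrt{E_k/\bar\rho}\le\epsilon':=3\epsilon/(2\beta)$. We may assume $\|\bar r\|>\epsilon'$, since otherwise the claim holds. The inclusion for $e$ gives
$$\mu\langle\bar r,A(x^k-x)\rangle\le2LD^2\qquad\text{for all }x\in X.$$
By (A3), choose $x$ with $Ax-b=-(D/\kappa)\bar r/\|\bar r\|$. Since $\mu\ge\beta^2/(8L)$,
$$(\|\bar r\|-\epsilon')(\|\bar r\|-\epsilon'+D/\kappa)\le16L^2D^2/\beta^2.$$
Thus $\|\bar r\|-\epsilon'\le16\epsilon_\star$, and $\|r^k\|\le16\epsilon_\star+2\epsilon'$.

(b) Uniformly in $\eta\le\eta_0$, the gradient of $G$ on $\Omega$ is $O(1)$-Lipschitz and has norm $O(H)$. Fix an absolute $L_0\ge1/\eta_0$ such that these two bounds are at most $L_0$ and $L_0H$. Set
$$\eta=\frac L{L_0\beta},\qquad R=\frac D{3H},\qquad\omega=\sqrt{1+\rho/\beta}\le\sqrt2.$$
Let $S$ divide the $v$-component by $\omega$ and fix the other components. Take one agent, with
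$$X=RS\Omega,\qquad f=0,\qquad g(x)=\frac L{L_0}R^2G(x/R),\qquad x^0=RSw^0.$$
Let $A$ select the $v$-component, and let $b=0$.

Since $\operatorname{diam}\Omega\le3H$, assumptions (A1) and (A2) hold. Every $v$ with $\|v\|\le H/\hat\kappa$ occurs in $\Omega$, with $y=0$, $u=0$ and $t=H$. Hence $AX$ contains the ball of radius $D/(3\hat\kappa\omega)\ge D/\kappa$, which is (A3). We also have $d\asymp\beta/L$ and $H\le200d$. These give the dimension bound, and
$$R=\frac D{600}\min\Big\{1,\frac\kappa{5d}\Big\},\qquad \frac Rd\asymp\frac{LR}\beta\asymp\epsilon_\star.\tag{9}$$

Under the substitution $x=RSw$, the second-order terms of (2) add up to $\frac12\beta R^2\|w-w^k\|^2$. So (2) becomes (8), where the $v$-component of $\pi^k$ is $(\lambda^k+\rho r^k)/(\beta R\omega)$.

If $x$ is $(\epsilon_1,\epsilon_2)$-stationary, then $\langle\nabla g(x),x'-x\rangle\ge-\epsilon_1\|x'-x\|$ for all $x'\in X$ with $Ax'=Ax$. Therefore $w$ is $c_1$-critical whenever
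$$\frac{L_0\epsilon_1}{LR}\le c_1\quad\text{and}\quad\frac{\omega\epsilon_2}R\le\frac{c_1}d.$$
By (9), both conditions hold for $(\epsilon_1,\epsilon_2)=(c\beta\epsilon_\star,c\epsilon_\star)$ with a small absolute $c$.

On the event in Proposition 4, every iterate has $(z,y,u)\in\mathcal R$. By Proposition 3, none is $c_1$-critical. On the same event, the output equals the one computed from the seed, $(\bar w^k)$ and $G_0$, which is independent of $\theta$. Its normalized $\zeta$-component lies within $c_1$ of $\theta$ with probability at most $c_1\le1/200$. Proposition 3 and a union bound finish the proof. ∎

Call a residual $\epsilon_2$ *attainable* if, for every $\epsilon_1>0$, some dual rule with some finite horizon returns an $(\epsilon_1,\epsilon_2)$-stationary point with probability at least $\frac12$ on every instance in $\mathcal P(L,D,\kappa)$.

**Corollary 1.** *The infimum of the attainable residuals lies in $[c\epsilon_\star,16\epsilon_\star]$.*

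**Proof.** Let $\epsilon\to0$ in Theorem 1(a), noting that the rule can compute $P_k+E_k$. The lower bound is Theorem 1(b). ∎

Thus a small residual $\epsilon$ requires a proximal weight of order $L\min\{D/\epsilon,\sqrt{\kappa D/\epsilon}\}$, whatever the dual update. With discounting, that order suffices.

**Remark 1.** Theorem 1(a) does not use $\rho\le\beta$. The statement about iterates in Theorem 1(b) also extends to every $\rho\ge0$, with any number $N\ge\max\{1,\rho/\beta\}$ of agents. Put $\omega=\sqrt{1+\rho/(N\beta)}$, $X_i=RS\Omega/\sqrt N$ and $A_i=A/\sqrt N$, and use the objective $g(\sum_ix_i/\sqrt N)$. Then (A1)–(A3) still hold, and $x_i^k=RSw^k/\sqrt N$ with $w^k$ following (8). Test points with equal blocks give criticality as before.

## 4 An Example: Linear Memories of the Residual

The constant $c$ in Theorem 1 is very small. For linear time-invariant rules, a limit of the same order, with a moderate constant, already appears in the scalar problem
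$$\min\ g(x)=-\tfrac L2x^2\quad\text{s.t.}\quad Ax=0,\quad|x|\le D/2,\qquad A\in(0,1].\tag{P1}$$
Consider the rules $\lambda^k=\sum_{j=0}^kh_jr^{k-j}$ with $\sum_j|h_j|<\infty$, and put $\mu=\rho+\sum_jh_j$. On any problem, a limit of the iteration satisfies $\lambda+\rho r=\mu r$, so a small bias requires a large $\mu$. In (P1), the origin strictly minimizes $g+\frac\mu2(Ax)^2$ exactly when $\mu A^2>L$. We ask that the rule be able to stay away from the boundary in those cases.

**Proposition 5.** *Let $\mu>L$. Suppose that for every $A\in(0,1]$ with $\mu A^2>L$, some run on (P1) from a point $x^0\ne0$ never touches the boundary. Then*
$$\mu\le L+\frac{4(\beta+\rho)(\beta+L)}L.$$
*Equality is possible only if $h_j=h_1(1-\tau)^{j-1}$ for all $j\ge1$, with $\tau=L/(\beta+L)$.*

The proof is Tannenbaum's gain-margin argument [13]; see [14] for its use in optimization.

**Proof.** For complex $|z|<1$, put $\mathcal H(z)=\rho+\sum_jh_jz^{j+1}$. On a run as in the hypothesis, (2) gives
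$$\big[\beta-(\beta+L)z+A^2\mathcal H(z)\big]\sum_kx^kz^k=(\beta+\rho A^2)x^0\ne0.$$
So the bracket has no zero in the disc. The function $\mathcal T=\mathcal H/((\beta+L)z-\beta)$ therefore has a pole at $z_0=\beta/(\beta+L)$ and omits $[1,\mu/L)$. By the open mapping theorem it also omits $\mu/L$. Hence
$$\mathcal S=\sqrt{(\mathcal T-\mu/L)/(\mathcal T-1)}$$
is holomorphic with positive real part, and $\mathcal S(z_0)=1$. Harnack's inequality yields
$$\frac{\mu/L+\rho/\beta}{1+\rho/\beta}=\mathcal S(0)^2\le\Big(\frac{1+z_0}{1-z_0}\Big)^2=\Big(\frac{2\beta+L}L\Big)^2,$$
which is the stated bound.

Equality forces $\mathcal S(z)=\mathcal S(0)(1-z)/(1+z)$. Then $\mathcal T$ is rational and finite at infinity, and its only poles are simple ones at $z_0$ and $1/z_0$. Thus $\mathcal H$ is an affine function plus a multiple of $1/(1-z_0z)$. ∎

Rule (3) has $\mu\ge\beta^2/(8L)$ and $\tau=4L/\beta$. Both have the order given by Proposition 5.

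## 5 Conclusion and Future Work

We determined, up to an absolute constant, the accuracy that a dual update can guarantee in the proximal ADMM of [1] with a horizon independent of the dimension. Discounting already reaches this accuracy. To go beyond it, a method must change the primal update, use more structure of the problem, or accept a dependence on the dimension.

The hard instances grow with the horizon, so the theorem does not exclude eventual convergence of a learning rule in a fixed dimension. It remains open whether the cost of passing below the floor is polynomial or exponential in $n$. The best constant in Corollary 1 is also open.

## Appendix A. Proof of Proposition 1

Put $\Delta\nu^0=0$ and $E_0=0$. Rule (3) and $r^0=0$ give, for $k\ge1$,
$$\hat\nu^k=\nu^{k-1}+\bar\rho r^k=\nu^k+\tau\nu^{k-1},\qquad\bar\rho A\Delta x^k=\Delta\nu^k-(1-\tau)\Delta\nu^{k-1}.\tag{A.1}$$
The first identity turns the optimality condition of (2) into (4).

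Let $\Phi=F+\frac\mu2\|Ax-b\|^2$. Testing (4) at $x^{k-1}$ and using (A1), we obtain
$$\Phi(x^k)-\Phi(x^{k-1})\le-P_k+\frac L2\|\Delta x^k\|^2+\frac1\tau\langle\Delta\nu^k,A\Delta x^k\rangle-\frac\mu2\|A\Delta x^k\|^2.$$
By (A.1),
$$2\langle\Delta\nu^k,A\Delta x^k\rangle=E_k-(1-\tau)^2E_{k-1}+\bar\rho\|A\Delta x^k\|^2.$$
Also $\mu\ge\bar\rho/\tau$ and $\frac L2\|\Delta x^k\|^2\le P_k/8$. Summing over $1\le k\le K$, and using $\Phi(x^K)-\Phi(x^0)\ge-LD^2$, gives
$$\frac78\sum P_k\le LD^2+\frac{E_K}{2\tau}+\sum E_k.\tag{A.2}$$

For $k\ge2$, identity (A.1) and $\tau\le\frac12$ imply
$$\langle\hat\nu^k-\hat\nu^{k-1},A\Delta x^k\rangle\ge\frac{1+2\tau}2E_k-\frac{1-2\tau^2}2E_{k-1}.$$
Subtract (4) at $k-1$ from (4) at $k$, and use the monotonicity of $N_X$. This gives
$$\tau E_k+\frac{E_k-E_{k-1}}2+\frac{P_k-P_{k-1}}2\le L_f\|\Delta x^k\|^2+\frac{L_g}2\big(\|\Delta x^k\|^2+\|\Delta x^{k-1}\|^2\big).\tag{A.3}$$
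For $k=1$, testing (4) at $x^0$ gives
$$\beta\|\Delta x^1\|^2\le P_1+E_1\le2LD\|\Delta x^1\|,$$
so $P_1+E_1\le\tau LD^2$. Sum (A.3) over $2\le k\le K$ and use $L\|\Delta x^k\|^2\le\tau P_k/2$. We obtain
$$\frac{E_K}{2\tau}+\sum E_k\le LD^2+\frac12\sum P_k,$$
with sums over $1\le k\le K$. Together with (A.2), this yields $\sum P_k\le\frac{16}3LD^2$ and $\sum E_k\le\frac{11}3LD^2$. ∎

## Appendix B. Proof of Proposition 2

We use Wells' extension theorem [15, 16]. Values $\phi$ and gradients $\Gamma$, prescribed on a subset of a Euclidean space, extend to a function with $B$-Lipschitz gradient if and only if
$$\phi(p)-\phi(q)\le\tfrac12\langle\Gamma(p)+\Gamma(q),p-q\rangle+\frac B4\|p-q\|^2-\frac1{4B}\|\Gamma(p)-\Gamma(q)\|^2$$
for all $p,q$ in the subset. In particular, one can take $B=5B_0$ if, for all such $p,q$,
$$|\phi(p)-\phi(q)-\langle\Gamma(q),p-q\rangle|\le B_0\|p-q\|^2,\qquad\|\Gamma(p)-\Gamma(q)\|\le B_0\|p-q\|.\tag{B.1}$$

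We first check that
$$\|\gamma(s)-\gamma(s')\|\ge\tfrac12\min\{|s-s'|,1\}\qquad(s,s'\in[0,M]).\tag{B.2}$$
For $|s-s'|\le\pi$, this follows from $|e^{\mathrm ix}-1|\ge2|x|/\pi$ on $[-\pi,\pi]$. For $\pi\le|s-s'|\le M$, the geometric sum satisfies
$$\Big|\sum_le^{\mathrm il(s-s')/M}\Big|\le\frac1{\sin(|s-s'|/2M)}\le0.7M.$$
The squared distance is then at least $0.6\,c_M^2M\ge0.6$.

Since $a$ and its gradient are $O(1)$, the function $h=\varphi^{-1}(\eta a)$ is defined for small $\eta$. It is $O(\eta)$ and $O(\eta)$-Lipschitz. This proves the claims about $T=s+h$.

At the points $(\gamma(s),y,u)$, prescribe the value $W(s,y,u)$ and the gradient $\Gamma$ given by (6). Its $z$-part is
$$\Gamma_z=-\frac h\eta\int_0^1\gamma'(s+\vartheta h)\,d\vartheta.$$
Hence $\Gamma$ is $O(1)$ and $O(1)$-Lipschitz as a function of $(s,y,u)$. Moreover,
$$\langle\Gamma_z,\gamma'(s)\rangle=-\varphi(h)/\eta=-a=\partial_sW,\tag{B.3}$$
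which gives $\|\Gamma_z\|\ge|a|$.

Take two prescribed points at distance $\varrho$. If $\varrho\ge\frac12$, then (B.1) holds with $B_0=O(1)$ because $W$ and $\Gamma$ are bounded. If $\varrho<\frac12$, then (B.2) gives $|s-s'|\le2\varrho$. Linear interpolation in $(s,y,u)$ joins the points by a path of length $O(\varrho)$, along which $\Gamma$ varies by $O(\varrho)$. By (B.3), the increment of $W$ is the line integral of $\Gamma$ along this path. So (B.1) again holds with $B_0=O(1)$, and Wells' theorem gives $\widetilde W$. ∎

To construct $\chi$, prescribe the value $0$ on $\mathcal R$ and the value $1$ at distance at least $c_0$ from $\mathcal R$, with zero gradients. Condition (B.1) holds with $B_0=c_0^{-2}$. The extension has gradient at most $5/c_0$, because every point is within $c_0$ of a prescribed one. Composing it with $\sigma$ gives $\chi$.

## Appendix C. Proof of Proposition 4

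We define an auxiliary run in which constraints are revealed gradually. We then show that it stays in $\mathcal R$, and that with high probability it is the true run. We omit the bars on its components.

**Step 1: the auxiliary run.** Its $z$-component will be $\gamma(s_k)$, with $s_0=0$. Let $k_j$ be the first index with $s_k\ge4j$, or $\infty$ if there is none. Put
$$\mathcal I_k=\{(j,i)\in\mathcal I:\ i\le k-k_j\}.$$
The set $\mathcal I_{k+1}$ is determined by $s_0,\dots,s_k$. Starting from $\bar w^0=w^0$, define
$$\tilde w^k=\bar w^k-\eta\nabla G_0(\bar w^k)-\pi^k,\qquad\bar w^{k+1}=\Pi_{\Omega_{\mathcal I_{k+1}}}(\tilde w^k),$$
where $\pi^k$ is computed from the auxiliary history and $G_0$. Thus $\bar w^k$ and $\tilde w^k$ depend only on the seed and on the vectors $o_{ji}$ with $(j,i)\in\mathcal I_k$.

Consider the component of $\xi$ orthogonal to all $\ell_{ji}$ with $(j,i)\in\mathcal I_{k+1}$. When the other components are fixed, it is constrained only to a ball centered at zero. The projection therefore multiplies it by a scalar $\alpha_k\in[0,1]$. This applies to $y$ and to every $u_{ji}$ with $(j,i)\notin\mathcal I_{k+1}$.

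Put $q_j^0=0$. Induction using (6) gives $\zeta^k=0$ and
$$
\begin{aligned}
s_{k+1}&=T(s_k,y^k,u^k),\\
y^{k+1}&=\alpha_k[(1-\eta)y^k+\eta Y(s_k)]\in[0,4],\\
q_j^{k+1}&:=\alpha_k[(1-\eta)q_j^k+\eta V_j(s_k)]\in[0,22],\\
u_{ji}^k&=q_j^k/\sqrt d\qquad\text{for }(j,i)\notin\mathcal I_k.
\end{aligned}\tag{C.1}
$$
Since $T$ is nondecreasing in $s$ and $a=1$ at integers,
$$s_k\ge l\ \Longrightarrow\ s_{k+1}\ge l\qquad\text{for every integer }l\ge0.\tag{C.2}$$
Hence $0\le s_k\le k/2\le M$, so (6) applies at every step of the induction.

**Step 2: the run stays in $\mathcal R$.** Fix $j$. By (C.2), the indices with $s_k\in[4j,4j+3)$, if there are any, form an interval starting at $k_j$. We prove by induction that $a\ge\frac12$ at all of them.

If this holds before $k$, each earlier step in the interval advances the clock by at least $\eta/2$. So $k-k_j\le6/\eta$, and (C.1) gives
$$|p_j(u^k)-q_j^k|\le46(k-k_j)/d\le1/100.$$
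There are three cases.

- If $s_k-4j\in[0,1]$, then $a=1+20\sigma_{4j}'p_j\ge1-40/100$.
- If $s_k-4j\in[1,2]$, then $a=1$.
- If $s_k-4j\in(2,3)$, the clock entered $[4j+1,4j+2]$ below $4j+\frac32$. It then took at least $1/(4\eta)$ steps in that interval, since each has length at most $2\eta$. On $[4j+1,4j+3]$ we have $V_j-Y\ge16$, so (C.1) gives at each step there
$$(y^{l+1}-q_j^{l+1})_+\le\big((y^l-q_j^l)_+-16\eta\big)_+.$$
As $y-q_j\le4$ initially, we obtain $y^k\le q_j^k$. Using (5) and $Y\ge2$,
$$a=1+2\sigma_{4j+2}'\,(Y-2+p_j-y^k)\ge1-4/100.$$

Thus $a\ge\frac12$ whenever the clock is in a gate. This proves the first assertion.

**Step 3: the hidden constraints are satisfied.** Let $\hat v^k$ be the component of $\tilde v^k$ orthogonal to the vectors $o_{ji}$ with $(j,i)\in\mathcal I_k$. Condition on the seed and on these vectors. Then $\hat v^k$ is fixed, and every remaining $o_{ji}$ is uniform on the unit sphere of a subspace of dimension at least $m-Kd$.

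A coordinate of a uniform unit vector in $\mathbb R^p$ exceeds $\varepsilon$ in absolute value with probability at most $2e^{-p\varepsilon^2/2}$ [17]. Take $\varepsilon=\delta/(2H)$. By the choice of $m$ and a union bound, with probability at least $199/200$,
$$|\langle\tilde v^k,o_{ji}\rangle|\le\varepsilon\|\hat v^k\|\qquad\text{for all }k<K,\ (j,i)\notin\mathcal I_k.\tag{C.3}$$

Assume (C.3). Since $Kd\varepsilon^2\le\frac34$, the component of $\tilde v^k$ orthogonal to all the $o_{ji}$ has norm at least $\|\hat v^k\|/2$. The projection multiplies this component by $\alpha_k$, and the result has norm at most $H$. Therefore $\alpha_k\|\hat v^k\|\le2H$.

Let $(j,i)\notin\mathcal I_{k+1}$.

- If $i=1$, then $k<k_j$, so $V_j(s_l)=0$ for all $l\le k$ and $\tilde u_{j1}^k=0$.
- If $i\ge2$, then neither $(j,i)$ nor $(j,i-1)$ lies in $\mathcal I_k$, so $\tilde u_{ji}^k=\tilde u_{j,i-1}^k$.

In both cases only $v$ contributes to $\langle\ell_{ji},\tilde\xi^k\rangle$, and (C.3) applies. Since $\ell_{ji}$ is orthogonal to all the vectors $\ell$ indexed by $\mathcal I_{k+1}$,
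$$|\langle\ell_{ji},\xi^{k+1}\rangle|=\alpha_k|\langle\ell_{ji},\tilde\xi^k\rangle|\le\alpha_k\varepsilon\|\hat v^k\|\le\delta.$$

Hence $\psi(\xi^{k+1})=\psi_{\mathcal I_{k+1}}(\xi^{k+1})$, and $\bar w^{k+1}\in\Omega$. Because $\Omega\subseteq\Omega_{\mathcal I_{k+1}}$, it follows that $\bar w^{k+1}=\Pi_\Omega(\tilde w^k)$. By Step 2, the values and gradients of $G$ and $G_0$ agree along the auxiliary run. Induction gives $w^k=\bar w^k$ for all $k\le K$. ∎
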